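# Slowly Varying Online Convex Optimization With Arbitrarily Many Constraints: Path-Length Bounds Improve by Exactly a Logarithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online convex optimization with time-varying long-term constraints, with the per-slot optima as the benchmark. The loss and each constraint are convex and 1-Lipschitz on a Euclidean set of unit diameter and unrestricted dimension. Their values, their slopes and the optimal point change by at most $\delta$ per slot. Over $T$ slots, the virtual-queue bounds of Cao, Zhang and Poor are then no better than order $\delta T$ in the worst case. We determine how far this can be improved by a guarantee that holds for any number of constraints. As $N=\min\{T,1/\delta\}\to\infty$, the minimax value of the larger of the regret and the worst violation is $(\pi+o(1))\,\delta T/\ln N$. The upper bound is attained by a projected linear filter of past optima, which keeps no queues. The lower bound holds under full information with $4^T$ constraints, and with one constraint if only the optima are observed. For every number $m\ge2$ of constraints, we also find the full-information minimax value up to absolute constants. Finally, we determine the sharp exponent in a tradeoff between spare capacity and backlog for arbitrarily many resources with convex workloads.**

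***Index Terms*—Online convex optimization, long-term constraints, dynamic regret, minimax lower bounds, resource allocation.**

## I. Introduction

Online convex optimization (OCO) models an agent who must act before the cost of the action is known [2]. In resource allocation, the constraints are often unknown as well, and are required to hold only in the long run [3], [4]. When the system drifts, a natural benchmark is the sequence of per-slot optima $x_t^*$, and performance is bounded in terms of the amount of drift.

Cao, Zhang and Poor [1] gave bounds of this kind for an algorithm with one virtual queue per constraint. Let $V_x$ and $V_\lambda$ be the path lengths of the primal and dual optima. Let $V_f$ and $\widetilde V_g$ be the total sup-norm variations of the losses and constraints, and let $V_g$ be the squared variation of the constraints. They proved
$$\mathrm{Reg}=O(1+V_f+V_g+V_x),\qquad \mathrm{Vio}_k=O\Big(1+\widetilde V_g+V_\lambda+\sqrt{V_f+V_g+V_x}\Big).$$
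Liu *et al.* [5] removed $V_\lambda$, obtaining regret $O(\max\{\sqrt{TV_x},\widetilde V_g\})$ and violation $O(\max\{\sqrt T,\widetilde V_g\})$. Violations that cannot be compensated later were bounded by $O(1+\widetilde V_g)$ in [6] and by $O(\sqrt{T(1+V_x)})$ in [7]. Vaze [8] obtained $O(1+V_x)$ for both criteria with smooth, strongly convex functions. For Lipschitz functions, repeating the last optimum also gives $O(1+V_x)$, as in the unconstrained case [9], [10]. Slowly changing gradients have been exploited for fixed constraints [11] and for constraints with a common feasible point [12].

If the data move by $\delta$ per slot, the above bounds in terms of $V_x$, $V_f$ and $\widetilde V_g$ are at least of order $\delta T$ in the worst case. We ask how much can be gained uniformly in the dimension and in the number $m$ of constraints. Such uniformity matters when, for example, there is one constraint for every scenario in a large uncertainty set.

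In this paper, we answer this question when values, slopes and optima all move by at most $\delta$ per slot (Assumptions 1–4 below). Put $N=\min\{T,1/\delta\}$.

- A filter of past optima improves the path-length bound by a logarithmic factor, for all slowly varying convex Lipschitz functions at once (Theorem 1). It needs no smoothness, strong convexity or Slater point.
- For $m\ge4^T$ and $N\to\infty$, the minimax value is $(\pi+o(1))\delta T/\ln N$ (Theorem 2). The filter is therefore optimal even in its leading constant, and observing the functions brings no further gain to this order.
- For every $m\ge2$, the minimax value has order $\delta^2T+\delta T/(\sqrt{T/\ln m}+\ln N)$ (Theorem 3).

To our knowledge, the logarithmic gain and its optimality are new. Several tools are borrowed. The lower bounds use the square root of the triangular all-ones matrix, which appears in Bennett [13] and was applied to private counting in [14]. The factorization norm of that matrix is asymptotic to $(\ln n)/\pi$ [15]. Maxima of affine functions with hidden signs go back to Nemirovski and Yudin [16]. The upper bound for small $m$ is a routine combination of approachability [17] and exponential weights [18].

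Section II gives the model and the algorithm. Section III contains the upper and lower bounds. Section IV treats backlogs in data centers, and Section V concludes.

## II. Problem Formulation and a Queue-Free Online Algorithm

### A. Problem Formulation

In slot $t\ge1$, the agent chooses $x_t$ from a known set $\mathbb X\subset\mathbb R^n$. It then observes a loss $f_t$, constraint functions $g_{t,1},\dots,g_{t,m}$, and an optimal point
$$x_t^*\in\arg\min_{x\in\mathbb X}\{f_t(x): g_{t,k}(x)\le0,\ k=1,\dots,m\}.\tag{1}$$
The data of slot $0$ are given in advance. The criteria are those of [1]:
$$\mathrm{Reg}(T)=\sum_{t=1}^T[f_t(x_t)-f_t(x_t^*)],\qquad \mathrm{Vio}_k(T)=\sum_{t=1}^Tg_{t,k}(x_t).$$
We write $\mathrm{Err}(T)=\max\{\mathrm{Reg}(T),\mathrm{Vio}_1(T),\dots,\mathrm{Vio}_m(T)\}$ and $V_x(T)=\sum_{t=1}^T\|x_t^*-x_{t-1}^*\|$. Vector norms are Euclidean, and $\mathrm{Lip}(\phi)$ is the Lipschitz constant of $\phi$ on $\mathbb X$.

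*Assumption 1:* The set $\mathbb X$ is compact and convex with diameter at most $1$, and each problem (1) is feasible.

*Assumption 2:* Each $f_t$ and each $g_{t,k}$ is convex and 1-Lipschitz on $\mathbb X$.

*Assumption 3:* $\|x_t^*-x_{t-1}^*\|\le\delta$ for all $t\ge1$.

*Assumption 4:* Each difference $f_t-f_{t-1}$ and $g_{t,k}-g_{t-1,k}$ has sup norm at most $\delta$ and Lipschitz constant at most $\delta$ on $\mathbb X$.

This model differs from [1] in three ways. The losses are Lipschitz. Each constraint is normalized separately, whereas [1] uses the Euclidean norm of the whole constraint vector. Finally, Assumption 4 restricts slopes as well as values. Remark 1 shows that without this restriction the order $\delta T$ cannot be improved at all.

Throughout, $T\ge2$, $0<\delta\le1/2$ and $N=\min\{T,1/\delta\}$. Define
$$M_m(T,\delta)=\sup_{n,\,\mathbb X}\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\,\mathrm{Err}(T).$$
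The instances have $m$ constraints and satisfy Assumptions 1–4. Algorithms may be randomized and may know $T$ and $\delta$. Duplicating constraints shows that $M_m$ is nondecreasing in $m$. Let $M^\circ(T,\delta)$ be the corresponding value when $m=1$ and the agent observes only the points $x_t^*$.

### B. A Filter of Past Optima

Fix an integer memory $K\ge1$, and put
$$H=\sum_{l=1}^K\frac1l,\qquad p_l=\frac1{Hl^2},\qquad q_j=\sum_{l=j}^Kp_l .$$
Then $H\ge\ln(K+1)$ and
$$\sum_lp_l\le1,\qquad\sum_jq_j=\sum_l l\,p_l=1,\qquad\sum_jj\,q_j=\sum_l\frac{l(l+1)}2\,p_l\le\frac KH.\tag{2}$$
Let $\Pi$ denote the Euclidean projection onto $\mathbb X$.

**Algorithm 1** (memory $K$, spacing $h\ge0$). At the end of each slot $t=0,1,\dots$:

1. Declare $t$ a *checkpoint* if $t=0$, or if the optimum has traveled a path of length at least $h$ since the previous checkpoint. Denote the checkpoints by $t_0<t_1<\cdots$. Put $z_i=x^*_{t_i}$, and $z_i=z_0$ for $i<0$.
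2. If $t$ is not a checkpoint, choose $x_{t+1}=x_t^*$.
3. If $t=t_i$, choose
$$x_{t+1}=\Pi\Big(z_i+\sum_{l=1}^Kp_l\,(z_i-z_{i-l})\Big).\tag{3}$$

With $h=0$, every slot is a checkpoint and (3) is a projected linear filter.

The weights are chosen for the following reason. A suitable convex combination of *future* optima would make up for the agent's lag, for every convex function at once. Rule (3) replaces that combination by its mirror image in the past. With weights proportional to $l^{-2}$, the resulting error is essentially a discrete Hilbert transform of the increments, divided by $H$.

## III. Performance Analysis

We first bound the error of the mirror image.

**Lemma 1:** Let $(z_i)_{i\in\mathbb Z}$ have finitely many nonzero increments $\Delta_i=z_i-z_{i-1}$, and put
$$\zeta_i=\sum_{l=1}^Kp_l(z_{i+l}-2z_i+z_{i-l})=\sum_{j=1}^Kq_j(\Delta_{i+j}-\Delta_{i-j+1}).$$
Then $\sum_i\|\zeta_i\|^2\le(\pi/H)^2\sum_i\|\Delta_i\|^2$.

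*Proof:* See Appendix A. ∎

Fix $T$, and let $t_0,\dots,t_{I-1}$ be the checkpoints before $T$. For the analysis, set $t_I=T$ and $z_i=x_T^*$ for $i\ge I$. This does not affect $x_1,\dots,x_T$. Define the noncausal actions
$$y_t=\begin{cases}z_i+\sum_lp_l(z_{i+l}-z_i),&\text{if }t-1=t_i,\\ x_{t-1}^*,&\text{if $t-1$ is not a checkpoint.}\end{cases}$$
By (2), $y_t\in\mathbb X$. Let $\iota(t)$ be the number of checkpoints strictly before $t$, and define the linear functionals
$$P_t(\phi)=\sum_{j=1}^Kq_j\,\phi(z_{\iota(t)+j-1})-\phi(x_t^*),\qquad 0\le t\le T.$$

**Lemma 2:** Under Assumptions 1 and 3, we have $P_T=0$ and
$$|P_t(\phi)|\le \mathrm{Lip}(\phi)\,K(h+\delta)/H.\tag{4}$$
Moreover, for every convex $\phi$ and $1\le t\le T$,
$$\phi(y_t)-\phi(x_t^*)\le P_t(\phi)-P_{t-1}(\phi).\tag{5}$$

*Proof:* Since $\iota(T)=I$, we have $P_T=0$. Between $t_{i-1}$ and $t_i$, the optimum travels a path of length at most $h+\delta$. Hence $\|z_{\iota(t)+j-1}-x_t^*\|\le j(h+\delta)$, and (4) follows from (2).

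If $t-1$ is not a checkpoint, then $\iota(t)=\iota(t-1)$ and (5) is an equality. If $t-1=t_i$, then $\iota(t-1)=i$ and $\iota(t)=i+1$. The right side of (5) is then
$$\phi(z_i)+\sum_lp_l[\phi(z_{i+l})-\phi(z_i)]-\phi(x_t^*),$$
and Jensen's inequality gives (5). ∎

These lemmas yield the performance guarantee.

**Theorem 1 (Upper Bound):** Suppose that Assumptions 1 and 3 hold. Let $\phi_0,\dots,\phi_T$ be any convex 1-Lipschitz functions on $\mathbb X$, and put $W=\sum_{t=1}^T\mathrm{Lip}(\phi_t-\phi_{t-1})$. Under Algorithm 1, the sum $E=\sum_{t=1}^T[\phi_t(x_t)-\phi_t(x_t^*)]$ satisfies
$$E\le\frac{\pi\delta T+K\delta(1+W)}{H}\qquad\text{if }h=0,\tag{6}$$
$$E\le\frac{\pi\sqrt{1+\delta/h}\,(V_x(T)+h)+K(h+\delta)(1+W)}{H}\qquad\text{if }h>0.\tag{7}$$
In particular, under Assumptions 1–4 and with $h=0$, for every $m$,
$$\mathrm{Err}(T)\le\Big(\pi+\frac{2K}N\Big)\frac{\delta T}{\ln(K+1)}.\tag{8}$$

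*Proof:* By (5), summation by parts and (4),
$$\sum_{t=1}^T[\phi_t(y_t)-\phi_t(x_t^*)]\le-P_0(\phi_0)-\sum_{t=1}^TP_{t-1}(\phi_t-\phi_{t-1})\le\frac{K(h+\delta)(1+W)}H.$$
We have $x_t=y_t$ unless $t-1=t_i$ for some $i$. In that case $\|x_t-y_t\|\le\|\zeta_i\|$, because $\Pi$ is nonexpansive and fixes $y_t$. By the Cauchy–Schwarz inequality and Lemma 1,
$$\sum_{t=1}^T[\phi_t(x_t)-\phi_t(y_t)]\le\sum_{i=0}^{I-1}\|\zeta_i\|\le\frac\pi H\Big(I\sum_{i=1}^I\|\Delta_i\|^2\Big)^{1/2}.$$
If $h=0$, then $I=T$ and $\|\Delta_i\|\le\delta$, which gives (6). If $h>0$, then $I\le1+V_x(T)/h$ and $\sum_i\|\Delta_i\|^2\le(h+\delta)V_x(T)$, which gives (7).

For (8), apply (6) to $f_t$ and to each $g_{t,k}$. Then use $g_{t,k}(x_t^*)\le0$ and $1+W\le1+\delta T\le2T/N$. ∎

For example, take $h=\delta$ and $K=\lfloor\delta^{-1/2}\rfloor$. Under Assumptions 1–3, inequality (7) gives, for all horizons at once,
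$$\mathrm{Err}(T)=O\left(\frac{V_x(T)+\sqrt\delta\,(1+W)}{\ln(1/\delta)}\right),$$
where $W$ is the largest slope variation among the $m+1$ function sequences.

We turn to lower bounds. They rest on two families of vectors, one depending only on past signs and the other only on future signs. Put $\Lambda_n=2+(\ln n)/\pi$.

**Lemma 3:** Let $\theta_1,\dots,\theta_n$ be independent uniform signs, and let $\Lambda\ge\Lambda_n$. There are vectors $a_i,b_i\in\mathbb R^n$, $1\le i\le n$, of norm at most $1$ such that:

1. $a_i$ depends only on $\theta_1,\dots,\theta_i$, and $b_i$ is a linear function of $\theta_i,\dots,\theta_n$;
2. $b_i^{\mathsf T}a_t=1/\Lambda$ if $i\le t$, and $b_i^{\mathsf T}a_t=0$ otherwise;
3. $\|a_1+\dots+a_t\|\le2t/\sqrt\Lambda$.

*Proof:* See Appendix B. ∎

Hard instances are assembled from *episodes*. An episode consists of a vector $\sigma$ of independent uniform signs, a convex 1-Lipschitz function $\phi_\sigma$ determined by $\sigma$, and a random path $0=u_0,u_1,\dots,u_D$ correlated with $\sigma$. The path stays in the ball of radius $1/2$ and has steps of length at most $\delta$. Its duration $D$ is a stopping time of the path. We require the following.

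- **(E1)** $\mathbb E\phi_\sigma(x)\ge\mathbb E\phi_\sigma(0)$ for every $x$.
- **(E2)** The endpoint $u_D$ minimizes $\phi_\sigma$.
- **(E3)** Each step $t\le D$ has a *charge* $c_t\ge0$, determined by $u_0,\dots,u_{t-1}$, such that for every $x$,
$$\mathbb E[\phi_\sigma(x)-\phi_\sigma(u_t)\mid u_0,\dots,u_{t-1}]\ge c_t.$$

**Lemma 4:** Take finitely many independent episodes with $S$ signs in total. Run them in succession from slot $1$, separated by pauses of $3\lceil1/\delta\rceil$ slots. Let $C$ be the expected total charge in slots $1,\dots,T$. Then $M^\circ(T,\delta)\ge C$, and $M_m(T,\delta)\ge C$ for all $m\ge2^S$.

*Proof:* See Appendix C. ∎

We can now prove the main result.

**Theorem 2 (Sharp Minimax Value):** As $N\to\infty$, uniformly in $T$, $\delta$ and $m\ge4^T$,
$$M_m(T,\delta)=(\pi+o(1))\frac{\delta T}{\ln N},\qquad M^\circ(T,\delta)=(\pi+o(1))\frac{\delta T}{\ln N}.$$

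*Proof:* Algorithm 1 uses only the optimal points. Both upper bounds therefore follow from (8) with $K=\lceil N/\ln N\rceil$.

For the lower bounds, let
$$n=\min\{T,\lceil(\ln N)^{1/4}/\delta\rceil\},\qquad\Lambda=\Lambda_n,\qquad\gamma=\delta/\Lambda.$$
For $N\ge3$, we have $N\le n\le2N(\ln N)^{1/4}$ and $\delta n\le2(\ln N)^{1/4}$. Hence $\Lambda=(1+o(1))(\ln N)/\pi$.

Take $\sigma=\theta$ and the vectors of Lemma 3, and put $b_{n+1}=0$. Define an episode of duration $n$ by
$$u_t=\delta(a_1+\dots+a_t),\qquad\phi_\sigma(x)=\max_{1\le i\le n+1}\{-b_i^{\mathsf T}x-\gamma(i-1)\}.\tag{9}$$
The steps have length at most $\delta$. Also $\|u_t\|\le2\delta n/\sqrt\Lambda=O((\ln N)^{-1/4})$, which is at most $1/2$ for large $N$.

By Lemma 3, $b_i^{\mathsf T}u_t=\gamma\max\{t-i+1,0\}$. The $i$th affine function in (9) thus equals $-\gamma\max\{t,i-1\}$ at $u_t$, and so
$$\phi_\sigma(u_t)=-\gamma t.\tag{10}$$
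On the other hand, $u_0,\dots,u_{t-1}$ depend only on $\theta_1,\dots,\theta_{t-1}$, so $b_t$ has conditional mean zero. Keeping only the $t$th affine function gives, for every $x$,
$$\mathbb E[\phi_\sigma(x)\mid u_0,\dots,u_{t-1}]\ge-\gamma(t-1).\tag{11}$$
By (10) and (11), (E3) holds with $c_t=\gamma$. The case $t=1$ of (11) gives (E1). Since $b_{n+1}=0$, we have $\phi_\sigma\ge-\gamma n$ everywhere, which gives (E2).

Apply Lemma 4 to $\lceil T/n\rceil$ independent copies of this episode. They use at most $2T$ signs. If $n=T$, every slot is charged. Otherwise, the fraction of charged slots is at least $n/(n+3\lceil1/\delta\rceil)=1-o(1)$. Therefore
$$C\ge(1-o(1))\gamma T=(\pi-o(1))\,\delta T/\ln N.\qquad∎$$

The next theorem shows how this limit is approached as constraints are added.

**Theorem 3 (Any Number of Constraints):** For all $m\ge2$, $T\ge2$ and $0<\delta\le1/2$,
$$M_m(T,\delta)=\Theta\left(\delta^2T+\frac{\delta T}{\sqrt{T/\ln m}+\ln N}\right),$$
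with absolute implied constants.

*Proof:* See Appendix D. ∎

Thus, for large $N$, the order $\delta T/\ln N$ is reached precisely when $\ln m$ is at least of order $T/\ln^2N$. Under full information, a very large number of constraints is necessary for the conclusion of Theorem 2.

*Remark 1:* Two examples clarify the comparison with earlier bounds. In both, $f_t(x)=\frac12\|x-u_t\|^2$ and $x_t^*=u_t$.

First, repeating the last optimum does not achieve (8). On the disc of radius $1/2$, take $u_t=\frac12(\cos\delta t,\sin\delta t)$ and $g_t(x)=(\sin\delta t,-\cos\delta t)^{\mathsf T}x$. Assumptions 1–4 hold, and $g_t(u_{t-1})=\frac12\sin\delta$ in every slot.

Second, the slope condition is needed. On $[0,1]$, let the $u_t$ be independent and uniform on $\{0,\delta\}$, and take $g_t(x)=|x-u_t|$. All other conditions hold, and every algorithm has expected violation at least $\delta T/2$.

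*Remark 2:* In the instances of Lemma 4, the losses are strongly convex quadratics and zero is always a dual optimal point. Hence $V_\lambda=0$, and a small dual variation in the sense of [1] does not help.

A Slater point does not change the order either. Add a coordinate $s\in[0,1]$, add $2s$ to the loss, and subtract $2s$ from each constraint. The point $(0,1)$ is then feasible with margin $1$, while $\mathrm{Reg}+\mathrm{Vio}_k$ is unchanged. The original regret is nonnegative, so half of the lower bound survives. The diameter becomes $\sqrt2$ and the Lipschitz constant at most $\sqrt5$.

## IV. Data Center Resource Allocation

### A. Problem Formulation

The data center constraints in [1] are a fixed linear function of the action plus a time-varying arrival vector. We allow convex workloads, such as the peak load over a group of servers. A configuration $x$ creates work $G_k(x)$ at resource $k$, and $d_{t,k}$ is the exogenous load minus the nominal capacity. Thus
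$$g_{t,k}(x)=G_k(x)+d_{t,k}.\tag{12}$$
Each resource has spare capacity $\varepsilon>0$, so its backlog evolves as
$$w_{t,k}=\max\{w_{t-1,k}+g_{t,k}(x_t)-\varepsilon,\ 0\},\qquad w_{0,k}=0.$$
Consider all instances of the form (12) that satisfy Assumptions 1–4. Let $B(\delta,\varepsilon)$ be the infimum of the numbers $B$ such that, for every $\mathbb X$ and $m$, some algorithm keeps all backlogs at most $B$ at all times.

If $\varepsilon\ge\delta$, repeating the last optimum gives zero backlog. If $\varepsilon\le\delta/2$, the same rule can build a backlog of order $1$, however small $\delta$ is. This happens when $g_t(x)=u_t-x$ and the optimum $u_t$ crosses $[0,1]$ at speed $\delta$.

### B. Spare Capacity Versus Backlog

**Theorem 4:** Let $\rho=\delta/\varepsilon\ge4$, and suppose that $\delta e^{\pi\rho}\le1/2$. Then
$$\frac{e^{-4\pi}}{\rho}\,\varepsilon e^{\pi\rho}\le B(\delta,\varepsilon)\le\varepsilon e^{\pi\rho}.$$

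*Proof:* Run Algorithm 1 with $h=0$ and $K=\lfloor e^{\pi\rho}\rfloor$, so that $\pi\delta/H\le\varepsilon$. For every $T$,
$$w_{T,k}=\max_{0\le s\le T}\ \sum_{t=s+1}^T[g_{t,k}(x_t)-\varepsilon].$$
Since $g_{t,k}(x_t)\le G_k(x_t)-G_k(x_t^*)$, Lemma 2 gives
$$\sum_{t=s+1}^Tg_{t,k}(x_t)\le\frac{K\delta}H+\sum_{i=s}^{T-1}\|\zeta_i\|.$$
These $\zeta_i$ involve only the increments $\Delta_j$ with $s-K<j\le T$. Apply Lemma 1 with all other increments set to zero. The last sum is then at most
$$\frac{\pi\delta}H\sqrt{(T-s)(T-s+K)}\le\varepsilon\,(T-s+K/2).$$
Hence $w_{T,k}\le\varepsilon K(1/\pi+1/2)\le\varepsilon e^{\pi\rho}$.

For the lower bound, use one episode (9) with $n=\lceil e^{\pi(\rho-4)}\rceil$, $\Lambda=\Lambda_n$ and $\gamma=\delta/\Lambda$. Its path stays in the required ball, since $\delta n\le\delta e^{\pi\rho}\le1/2$. For a single episode, the constraints constructed in Appendix C have the form (12). Since $\Lambda_n\le\rho-1$, we have $\gamma-\varepsilon\ge\varepsilon/\rho$. Under any algorithm, the resource indexed by $\sigma$ therefore has expected backlog at least $n\varepsilon/\rho$ at time $n$. ∎

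In this range, a guarantee that is independent of the number of resources must allow a backlog exponential in $\delta/\varepsilon$, and the best exponent is $\pi$.

## V. Conclusion

For Euclidean problems whose values, slopes and optima drift slowly, the first-order guarantees of constrained OCO can be improved by exactly a logarithmic factor, uniformly in the number of constraints. The leading constant is $\pi$, and a filter of past optima attains it. We also determined the order of the minimax value for every $m\ge2$. The instances behind Theorem 2 use nonsmooth constraints in dimension about $N$. We have not determined the corresponding rates in fixed dimension or for smooth constraints.

## Appendix A: Proof of Lemma 1

The sequence $\zeta$ is a convolution of $\Delta$ with a finite scalar kernel. At frequency $\pm\omega$, where $0<\omega\le\pi$, the Fourier multiplier has modulus
$$\frac1{2H\sin(\omega/2)}\sum_{l=1}^K\frac{2-2\cos l\omega}{l^2}.$$
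The summands are nonnegative. By the classical identity $\sum_{l\ge1}l^{-2}\cos l\omega=\pi^2/6-\pi\omega/2+\omega^2/4$, the sum is at most $\pi\omega-\omega^2/2$. Since $\pi\omega\le12$,
$$2\pi\sin(\omega/2)\ge\pi\omega-\pi\omega^3/24\ge\pi\omega-\omega^2/2.$$
The multiplier is thus bounded by $\pi/H$. Parseval's identity, applied to each coordinate, completes the proof.

## Appendix B: Proof of Lemma 3

Let $r_j=\binom{2j}j4^{-j}$ be the Taylor coefficients of $(1-z)^{-1/2}$. Squaring the series gives $\sum_{j=0}^lr_jr_{l-j}=1$ for all $l\ge0$, which is the factorization in [13], [14]. Wallis' inequality states that $r_j^2\le1/(\pi j)$ for $j\ge1$. Consequently
$$\sum_{j=0}^{n-1}r_j^2\le1+\frac{1+\ln n}\pi\le\Lambda .$$
With $e_j$ the standard basis vectors, define
$$a_i=\frac1{\sqrt\Lambda}\sum_{j=1}^ir_{i-j}\theta_je_j,\qquad b_i=\frac1{\sqrt\Lambda}\sum_{j=i}^nr_{j-i}\theta_je_j.$$
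The norm bounds and property 1 are immediate. Property 2 follows from $\Lambda\, b_i^{\mathsf T}a_t=\sum_{j=i}^tr_{j-i}r_{t-j}$.

Finally, $r_j\le(j+1)^{-1/2}$ for all $j\ge0$, so $r_0+\dots+r_{t-1}\le2\sqrt t$. The vector $a_1+\dots+a_t$ thus has $t$ nonzero coordinates, each of modulus at most $2\sqrt{t/\Lambda}$. This gives property 3.

## Appendix C: Proof of Lemma 4

Place all episodes in a common $\mathbb R^n$, adding unused coordinates if needed. Let $\mathbb X$ be the ball of radius $1/2$ about the origin. Index the constraints by all $\tau\in\{\pm1\}^S$, and write $\sigma$ for the true vector of all signs. Define
$$f_t(x)=\tfrac12\|x-u_t\|^2,\qquad g_{t,\tau}(x)=\alpha_t\,[\phi_\tau(x)-\phi_\tau(u_t)].$$
Here $\phi_\tau$ is the function of the current episode, with its signs read from $\tau$.

In slot $0$ and during episodes, $\alpha_t=1$ and $u_t$ follows the episode's path. Each pause has three parts of $\lceil1/\delta\rceil$ slots:

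1. The point $u_t$ rests, and $\alpha_t$ decreases linearly to $0$.
2. The point $u_t$ returns to the origin at constant speed, with $\alpha_t=0$.
3. The next episode becomes current, $u_t=0$, and $\alpha_t$ increases linearly to $1$.

After the last episode, the data stay constant.

The unique optimum is $x_t^*=u_t$, and Assumptions 1–3 hold. The difference
$$f_t(x)-f_{t-1}(x)=(u_{t-1}-u_t)^{\mathsf T}\big(x-\tfrac12(u_t+u_{t-1})\big)$$
satisfies Assumption 4. A constraint changes either by a constant of modulus at most $\delta$, or by a multiple of $\phi_\tau(x)-\phi_\tau(u_t)$ with coefficient of modulus at most $\delta$. So the constraints satisfy Assumption 4 as well.

Because every $\tau$ is listed, the data revealed before slot $t$ are determined by $u_0,\dots,u_{t-1}$. Condition on these points and on the agent's independent randomness, so that $x_t$ is fixed. During an episode, (E3) and independence show that the conditional mean of $g_{t,\sigma}(x_t)$ is at least the charge.

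In all other slots this mean is nonnegative. In the first part of a pause and after the last episode, this follows from (E2). In the second part, $\alpha_t=0$. In the third part, it follows from (E1) and independence. Hence
$$\mathbb E\,\mathrm{Err}(T)\ge\mathbb E\,\mathrm{Vio}_\sigma(T)\ge C.$$
The random instance does not depend on the agent's actions, so for each algorithm some fixed instance gives expected error at least $C$. For $M^\circ$, keep only the constraint $g_{t,\sigma}$ and apply the same argument.

## Appendix D: Proof of Theorem 3

*Upper bound.* Taking $K=\lfloor N\rfloor$ in (8) gives $M_m\le(\pi+2)\delta T/\ln N$. It therefore suffices to prove
$$M_m\le2\delta^2T+\delta\sqrt{8T\ln(m+1)}.\tag{13}$$
We use the following standard result [18, Theorem 2.2].

*Fact 1:* Suppose that $m+1$ experts receive arbitrary gains $R_{t,k}$ in a known interval of length $L$. Exponential weights chooses probability vectors $\mu_t$, each depending only on earlier gains, such that
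$$\max_k\sum_{t=1}^TR_{t,k}\le\sum_{t=1}^T\mu_t^{\mathsf T}R_t+L\sqrt{T\ln(m+1)/2}.$$

Write $g_{t,0}=f_t$ and $R_{t,k}=g_{t,k}(x_t)-g_{t,k}(x_t^*)$. Let $x_t$ minimize $\sum_{k=0}^m\mu_{t,k}g_{t-1,k}$ over the points of $\mathbb X$ within distance $\delta$ of $x_{t-1}^*$. This set contains $x_t^*$, so $\|x_t-x_t^*\|\le2\delta$ and $|R_{t,k}|\le2\delta$. The minimality of $x_t$ and Assumption 4 give $\mu_t^{\mathsf T}R_t\le2\delta^2$. Fact 1 with $L=4\delta$ yields (13).

*Lower bound: reduction.* On $[0,1]$, take zero constraints and $f_t(x)=\frac12(x-u_t)^2$, with the $u_t$ independent and uniform on $\{0,\delta\}$. This gives $M_m\ge\delta^2T/8$. Now put
$$A=\lfloor(1+\log_2m)/2\rfloor,\qquad\kappa=\big\lceil\sqrt{T/A}+\ln N\big\rceil,\qquad s=\kappa\delta.$$
Since $A=\Theta(\ln m)$, it remains to prove $M_m=\Omega(\delta T/\kappa)$. If $s>1/8$, this follows from $M_m\ge\delta^2T/8$. Assume therefore that $s\le1/8$, and let
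$$\nu=\min\{T,\lceil1/(8\delta\kappa^2)\rceil\}\le N.$$

*An episode with $\ell\le\nu$ blocks.* Points are pairs $(v,y)\in\mathbb R^{\ell-1}\times\mathbb R^\ell$. If $\ell>1$, apply Lemma 3 with $\ell-1$ signs $\theta_j$ and $\Lambda=4\kappa\ge\Lambda_{\ell-1}$. In all cases put $b_\ell=0$. Block $i$ has two phases.

- *Walk.* The coordinate $y_i$ performs an independent symmetric random walk with steps $\pm\delta$, from $0$ until it reaches $\pm s$. Write its final value as $\xi_is$.
- *Drift* (omitted for $i=\ell$). The vector $v$ takes $2\kappa^2$ steps, each equal to $\delta a_i$. By Lemma 3, this increases $b_j^{\mathsf T}v$ by $s/2$ for $j\le i$ and leaves it unchanged for $j>i$.

The path stays in the ball of radius $1/2$, because
$$\|v\|\le2\delta\kappa^2(\nu-1)\le1/4,\qquad\|y\|^2\le s^2\nu\le s^2+\delta/8\le1/32.$$
The vector $\sigma=(\theta,\xi)$ consists of $2\ell-1$ independent uniform signs.

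Let $\eta(r)=\max_{|\mu|\le1}(\mu r-s\mu^2/2)$. This function is convex, nonnegative and 1-Lipschitz, and it equals $r^2/(2s)$ for $|r|\le s$. Define
$$\psi_i(v,y)=\eta(y_i)-\xi_iy_i-b_i^{\mathsf T}v-(i-1)s/2,\qquad\phi_\sigma=\tfrac13\max_{1\le i\le\ell}\psi_i .$$
Each $\psi_i$ is $\sqrt5$-Lipschitz, so $\phi_\sigma$ is convex and 1-Lipschitz.

*Charges.* Along walk $i$, direct substitution gives
$$\psi_j=-is/2\ \ (j<i),\qquad \psi_j=-(j-1)s/2\ \ (j>i),$$
$$\psi_i=y_i^2/(2s)-\xi_iy_i-(i-1)s/2\ \ge\ -is/2.$$
Hence $3\phi_\sigma=\psi_i$ along this part of the path.

Suppose that the walk is at $r$ before a step. Conditionally on the past, $\xi_i$ has mean $r/s$ and $b_i$ has mean zero. Taking $\mu=r/s$ in the definition of $\eta$ shows that, at any fixed point, $\psi_i$ has conditional mean at least
$$-r^2/(2s)-(i-1)s/2.$$
After the step to $r'=r\pm\delta$, the sign $\xi_i$ has conditional mean $r'/s$. Averaging over the step, the value of $\psi_i$ at the next point of the path has mean
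$$-(r^2+\delta^2)/(2s)-(i-1)s/2.$$
Thus each walk step has charge $\delta^2/(6s)=\delta/(6\kappa)$.

Along drift $i$, every $\psi_j$ is at most $-is/2$. At any fixed point, $\psi_{i+1}$ has conditional mean $\eta(y_{i+1})-is/2\ge-is/2$. So drift steps satisfy (E3) with charge $0$.

Property (E1) holds because $\phi_\sigma(0)=0$ and $\mathbb E\psi_1\ge0$ everywhere. Property (E2) holds because $\psi_\ell\ge-\ell s/2$ everywhere, while $3\phi_\sigma=-\ell s/2$ at the endpoint.

*Counting walk steps.* Use $A$ blocks in total, grouped into episodes of $\nu$ blocks, of which the last may be shorter. They use at most $2A-1\le\log_2m$ signs. Let $J=\lceil T/(68\kappa^2)\rceil$. Then $J\le\min\{A,T\}$, since $\kappa^2\ge T/A$.

If $\nu=T$, no pause precedes the $J$th walk. Otherwise, each pause follows $\nu$ blocks and lasts $3\lceil1/\delta\rceil\le4/\delta\le32\kappa^2\nu$ slots. In either case, at most $34\kappa^2(J-1)\le T/2$ slots before the $J$th walk are spent on drifts and pauses.

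Let $D_j$ be the duration of walk $j$. The number of walk steps in slots $1,\dots,T$ is then at least
$$\min\Big\{\frac T2,\sum_{j=1}^JD_j\Big\}\ge\sum_{j=1}^J\min\Big\{\frac T{2J},D_j\Big\}.$$
Kolmogorov's maximal inequality gives $\Pr(D_j\le\kappa^2/2)\le1/2$. The expected number of walk steps is therefore at least $\min\{T/4,J\kappa^2/4\}\ge T/272$. Lemma 4 now gives $M_m\ge\delta T/(1632\kappa)$, which completes the proof.
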